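# A Short Proof of Joint Asymptotic Normality of Pooled Beliefs from Exponential Family Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hössjer, Díaz-Pachón and Rao consider agents who receive exponential family data, discard some of it in a possibly biased way, and pool their posteriors logarithmically with fixed weights. Their main theorem states that the agents' random guesses of the parameter are jointly asymptotically normal. We give a short and complete proof, which also yields convergence in total variation. The regularity conditions are made explicit: a smooth, regular and one-to-one parametrization, positive and continuous priors, normalizable posteriors, and existence of the interior limit points and of the covariance matrix in the statement. The proof writes the family as an exact exponential tilt by its own score, which reduces the theorem to one deterministic integral and Fatou's lemma. It needs no point estimator, no stochastic Taylor expansion and no asymptotic independence argument.

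**Keywords:** Asymptotic normality, consensus formation, exponential tilting, knowledge acquisition, logarithmic pooling, missing data

**MSC Classification:** 60F05, 62E20, 62F15, 91D30

## 1 Introduction

Where do the beliefs of a population end up when its members first filter the evidence and then listen to one another? Hössjer, Díaz-Pachón and Rao [8] answer this question for exponential family data. In their model each agent draws a guess of the parameter from a pooled posterior. Their Theorem 1 says that the vector of guesses is asymptotically normal, and it identifies the centre and the covariance matrix. Their large sample results on knowledge acquisition and consensus formation rest on this theorem.

The proof in [8] has four stages. The random log posterior is Taylor expanded, the maximum a posteriori (MAP) estimator is linearized, the posterior is approximated by a normal law around this estimator, and the estimator is shown to be asymptotically independent of the deviation from it. The expansion is made at distance $O(N^{-1/2})$ from the limit point, where $N$ is the number of data points. The second and third stages also require control of the posterior farther away, which is not supplied there.

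Our purpose is to give a simpler proof that includes this control. It has the following features:

1. An identity replaces the stochastic expansion. The log likelihood ratio equals a term linear in the score, minus a multiple of a *nonrandom* convex function. No random remainder or random Hessian has to be estimated.
2. No estimator appears, so its existence, consistency and rate of convergence need not be established. One deterministic inequality controls the posterior on the whole parameter space.
3. Fatou's lemma takes us from single agents to the population. The limit arises directly as a convolution of two normal laws, so there is no asymptotic independence to prove.
4. The conclusion is stronger. Convergence holds in total variation, and the priors need only be positive and continuous rather than conjugate.

The theorem in [8] lists no regularity conditions. We state them as (C1)–(C3) in Section 2.2. They say that the parametrization is smooth, regular and one-to-one, and that the objects in the theorem exist.

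Earlier proofs of posterior normality can be grouped by where they centre the posterior. A first group uses an estimator. Hjort and Pollard [7, proof of Theorem 4.2] combine convexity with dominated convergence around the maximum likelihood estimator, whose asymptotics they derive beforehand. Miller [11] treats the posteriors as a deterministic sequence and covers misspecified exponential families. Fischer et al. [6] obtain error bounds by Stein's method, and Wu and Uribe [14] treat agents in a network. The use of convexity for exponential family posteriors goes back at least to Crain and Morgan [4].

A second group, in the tradition of Le Cam, centres the posterior by means of the score [3, 10]. The argument closest to ours is that of Brunel [3, Theorem 2], for a single log-concave posterior. It imports a lemma on locally uniform convergence of a random convex process. It then bounds the normalizing constant from both sides, and finally the total variation distance, on events of high probability. In our proof the identity in item 1 makes such a lemma unnecessary, and one deterministic limit replaces the three estimates. Nor do we need the posterior to be log-concave in the given parameter, which may fail in [8].

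The individual devices that we use are known. The tilting representation is classical [2], the linear tail bound from convexity appears in [3, 7], the deterministic viewpoint in [11], and our last step is Scheffé's argument [12]. A covariance matrix of the same form occurs for bagged posteriors [9]. What we contribute is their arrangement into a direct proof of the population theorem.

Section 2 describes the model, and Section 3 states the results. The conditions are illustrated in Section 4, and Section 5 comments on scope. All proofs are in Appendix A.

## 2 Model for populations

### 2.1 Statistical model

We keep the notation of [8]. Vectors are rows, and the rows of a Jacobian matrix are gradients. The opinion space $\mathcal X$ is an open subset of $\mathbb R^q$, and a data point has density

$$
f(d;x)=\exp[\eta(x)\cdot T(d)-B(x)]\,h(d),\qquad d\in\mathcal D,\ x\in\mathcal X, \tag{1}
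$$

with respect to a measure $\lambda$. Here $\eta$ and $T$ take values in $\mathbb R^q$, and $h>0$ without loss of generality.

The data $D_1,\dots,D_N$ have density $f(\cdot;x_0)$. The indicator $M_{jk}$ equals 1 if agent $A_j$ retains $D_k$, and 0 otherwise. The vectors $(D_k,M_{1k},\dots,M_{nk})$ are independent and identically distributed. Given $D_k$, the $n$ indicators are independent with means $v_j(D_k)$.

The influence of $A_j$ on $A_i$ is a fixed number $w_{ji}\ge0$, and $A_j$ has prior density $P_{j0}$. Missing data are not corrected for, so after pooling the posterior of $A_i$ is

$$
P_i(x)\propto\prod_{j=1}^nP_{j0}(x)^{w_{ji}}\prod_{k=1}^Nf(D_k;x)^{\bar M_{ik}},
\qquad \bar M_{ik}=\sum_{j=1}^nw_{ji}M_{jk}. \tag{2}
$$

This is equation (35) of [8]. We call the first product the pooled prior.

Given the data, the guesses $X_{iN}\sim P_i$ are drawn independently, and $\boldsymbol X_N=(X_{1N},\dots,X_{nN})$. The indicators count as part of the data here, so that each $P_i$ is a function of the data, as in [8]. On the event that some $P_i$ cannot be normalized, $\boldsymbol X_N$ may be defined arbitrarily.

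### 2.2 Scores and regularity conditions

Let $\psi(d;x)=T(d)\eta'(x)-B'(x)$ be the score of one data point. Put $\bar v_i=E[\bar M_{i1}]$ and

$$
\begin{aligned}
\bar\mu_i(x)&=E[\bar M_{i1}\psi(D_1;x)],\\
\bar J_{ij}(x_i,x_j)&=\mathrm{Cov}[\bar M_{i1}\psi(D_1;x_i),\ \bar M_{j1}\psi(D_1;x_j)].
\end{aligned} \tag{3}
$$

For $\boldsymbol x=(x_1,\dots,x_n)$, form the matrices

$$
\bar J(\boldsymbol x)=(\bar J_{ij}(x_i,x_j))_{i,j=1}^n,\qquad
\bar\mu'(\boldsymbol x)=\mathrm{Diag}(\bar\mu_1'(x_1),\dots,\bar\mu_n'(x_n)).
$$

Expanding $\bar M_{i1}$ shows that these are the quantities in (53)–(57) and (60)–(61) of [8]. We assume the following.

**(C1)** The functions $\eta$ and $B$ are twice differentiable, $\eta$ is one-to-one, and the priors are positive and continuous.

**(C2)** There is a point $\boldsymbol x_\infty=(x_{1\infty},\dots,x_{n\infty})\in\mathcal X^n$ with

$$
\bar\mu_i(x_{i\infty})=0,\qquad i=1,\dots,n, \tag{4}
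$$

such that $\bar J(\boldsymbol x_\infty)$ is finite and all $\bar\mu_i'(x_{i\infty})$ and $\eta'(x_{i\infty})$ are invertible.

**(C3)** For each $i$, the right-hand side of (2) is integrable for at least one data set, of some size $N\ge0$.

## 3 Asymptotic beliefs for large data sets

The following result contains Theorem 1 of [8].

**Theorem 1 (Joint limit law of the guesses.)** *For the model of Section 2.1, assume (C1)–(C3) and let*

$$
V=\bar\mu'(\boldsymbol x_\infty)^{-1}\bar J(\boldsymbol x_\infty)\bar\mu'(\boldsymbol x_\infty)^{-1}-\bar\mu'(\boldsymbol x_\infty)^{-1}. \tag{5}
$$

*Then*

$$
\sqrt N(\boldsymbol X_N-\boldsymbol x_\infty)\xrightarrow{\mathcal L}N(0,V) \tag{6}
$$

*as $N\to\infty$, and the laws converge in total variation.*

**Remark 1 (Role of the conditions.)** The statement in [8] has no meaning unless the posteriors, the roots in (4) and the matrix (5) exist. That paper also differentiates $\eta$ and $B$ twice, uses positive and differentiable conjugate priors, and inverts $\eta'(x_{i\infty})$ in its equation (A.14). The only remaining requirement is that $\eta$ be one-to-one, and Example 2 shows that it cannot simply be dropped. We do not assume a connected population, normalized weights, an integrable pooled prior or a nonsingular $\bar J$. □

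The form (1) is a standing assumption of [8], but (2)–(6) make sense for other families too. For completeness we record that the same final step covers these, under classical conditions of Walker's type [13]. This result is not used for Theorem 1.

**Proposition 1 (Other smooth families.)** *Replace (1) by any positive density $f(d;x)$ that is continuous in $x$, with score $\psi$. Suppose that (4) holds, that $\bar J(\boldsymbol x_\infty)$ is finite, and that for each $i$:*

*(i) the pooled prior is positive, continuous and integrable;*

*(ii) on a closed ball $U_i\subset\mathcal X$ centred at $x_{i\infty}$, $\log f(d;\cdot)$ is twice continuously differentiable and $E[\bar M_{i1}\sup_{x\in U_i}|\psi'(D_1;x)|]<\infty$, and $-\bar\mu_i'(x_{i\infty})$ is positive definite;*

*(iii) for every $\delta>0$, almost surely,*

$$
\limsup_{N\to\infty}\ \sup_{|x-x_{i\infty}|>\delta}\ \frac1N\sum_{k=1}^N\bar M_{ik}\log\frac{f(D_k;x)}{f(D_k;x_{i\infty})}<0 .
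$$

*Then the conclusion of Theorem 1 holds.*

## 4 Examples

**Example 1 (The four families of [8].)** These are the Bernoulli family with $0<x<1$, the exponential distribution, and the normal distribution with known or unknown variance. Their natural parameters are $\log[x/(1-x)]$, $-x$, $x/\sigma^2$ and $(x_1x_2,-x_2/2)$, where $x_2>0$ is the inverse variance. Each map is one-to-one with invertible Jacobian. Suppose $\bar v_i>0$. Then (4) is equivalent to

$$
E_{x_{i\infty}}[T(D)]=E[\bar M_{i1}T(D_1)]/\bar v_i .
$$

For the three continuous families this equation has a solution under every missingness mechanism. For Bernoulli data it has one exactly when both zeros and ones reach $A_i$ with positive probability.

At a solution, $-\bar\mu_i'$ is $\bar v_i$ times the Fisher information, which is nonsingular. All moments of $T$ are finite. With conjugate priors, (2) is a beta, gamma, normal or normal-gamma kernel, which is integrable for suitable large data sets. Thus (C1)–(C3) hold. □

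**Example 2 (A parameter that is not identified.)** Let one agent, with $w_{11}=1$, retain all data from $N(x^2,1)$. Take $\mathcal X=\mathbb R$, $x_0\ne0$ and the conjugate prior proportional to $e^{-x^4/2}$. Then $\bar\mu_1(x)=2x(x_0^2-x^2)$, and at the root $x_0$ all conditions hold except that $\eta$ is not one-to-one. The posterior is even, so the guess has a symmetric law and (6) fails. The same example shows that (iii) cannot be dropped from Proposition 1. □

## 5 Discussion

The proof rests on the fact that a pooled posterior depends on the data only through a weighted score sum and a total weight. We close with two comments on its scope.

First, the population structure enters only through the bounded, nonnegative weights $\bar M_{ik}$. Theorem 1 therefore remains valid when the agents' indicators for the same data point are dependent, with $\bar J$ as in (3). It also applies to a fixed number $L$ of pooling rounds, which replace $\boldsymbol W=(w_{ji})$ by $\boldsymbol W^L$, provided (C1)–(C3) hold for the new weights.

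Second, the proof gives no rate for the total variation distance, and it does not treat beliefs that drift to the boundary of $\mathcal X$. The methods of [6] and [3], respectively, may be useful for these questions.

## A Proofs

Besides calculus, the basic convergence theorems for integrals, the law of large numbers and the central limit theorem, the proof of Theorem 1 uses two textbook facts.

- A cumulant generating function is convex, with values in $(-\infty,\infty]$, and it is smooth in the interior of the set where it is finite [2, Chapters 1–2].
- If random elements of a separable metric space converge in law, then there are random elements with the same individual laws that converge almost surely. This is Skorokhod's representation [1, Theorem 6.7].

**Proof of Theorem 1.** In Steps 1 and 2 we fix an agent, drop the index $i$, and write $x_*=x_{i\infty}$ and $H=-\bar\mu_i'(x_{i\infty})$.

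*Step 1: An exact formula for the likelihood.* Define

$$
\phi(x)=[\eta(x)-\eta(x_*)]\,(\eta'(x_*)^\top)^{-1},\qquad
R(u)=\log\int_{\mathcal D}e^{u\cdot\psi(s;x_*)}f(s;x_*)\,\lambda(ds).
$$

The map $\phi$ is one-to-one, with $\phi(x_*)=0$ and $\phi'(x_*)=I$. By the inverse function theorem it maps neighbourhoods of $x_*$ onto neighbourhoods of $0$.

Both $\log[f(d;x)/f(d;x_*)]$ and $\phi(x)\cdot\psi(d;x_*)$ equal $[\eta(x)-\eta(x_*)]\cdot T(d)$ plus a term free of $d$. Since $f(\cdot;x)$ integrates to one, it follows that

$$
f(d;x)=f(d;x_*)\exp[\phi(x)\cdot\psi(d;x_*)-R(\phi(x))],\qquad x\in\mathcal X. \tag{A.1}
$$

In particular, the convex function $R$ is finite on $\phi(\mathcal X)$, hence smooth near $0$, and $R(0)=0$. Logarithmic differentiation of (A.1) near $x_*$ gives

$$
\psi(d;x)=[\psi(d;x_*)-R'(\phi(x))]\,\phi'(x).
$$

Taking $x=x_*$ shows that $R'(0)=0$. Inserting the same formula into (3) and using (4), we get

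$$
\bar\mu(x)=-\bar v\,R'(\phi(x))\phi'(x)=-\bar v\,(x-x_*)R''(0)+o(|x-x_*|).
$$

Hence $H=\bar vR''(0)$. As $H$ is invertible and $R$ is convex, $\bar v>0$ and $H$ is positive definite. Moreover,

$$
\bar vR(u)=\tfrac12uHu^\top+o(|u|^2),\qquad u\to0. \tag{A.2}
$$

*Step 2: A deterministic limit.* Let $\pi$ be a positive, continuous probability density on $\mathcal X$. Let $z_N\to z$ in $\mathbb R^q$ and $\nu_N\to\bar v$ be nonrandom sequences. Writing $x=x_*+y/\sqrt N$, put

$$
g_N(y)=\pi(x)\exp\big[\sqrt N\phi(x)\cdot z_N-N\nu_NR(\phi(x))\big], \tag{A.3}
$$

with $g_N(y)=0$ if $x\notin\mathcal X$. With $\gamma$ the density of $N(0,H^{-1})$, we claim that

$$
\frac{g_N(y)}{\int g_N}\to\gamma(y-zH^{-1})\qquad\text{for every }y\in\mathbb R^q. \tag{A.4}
$$

Since $\sqrt N\phi(x)\to y$, (A.2) gives

$$
g_N(y)\to g(y)=\pi(x_*)\exp(y\cdot z-\tfrac12yHy^\top),
$$

which is a positive multiple of $\gamma(y-zH^{-1})$. So it suffices to show that $\int g_N\to\int g$.

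By (A.2) there are $a,b,\delta>0$ such that, for large $N$, we have $|z_N|\le a$ and $\nu_NR(u)\ge b|u|^2$ whenever $|u|\le\delta$. Convexity and $R(0)=0$ make $R(u)/|u|$ nondecreasing along rays. Hence $\nu_NR(u)\ge b|u|\min(|u|,\delta)$ for all $u$. With $t=\sqrt N|\phi(x)|$, the exponent in (A.3) is therefore at most

$$
at-bt\min(t,\delta\sqrt N).
$$

Put $r=(a+1)/b$ and take $N$ so large that $\delta\sqrt N\ge r$. The last expression is then at most $-t$ for $t\ge r$, and at most $ar$ for $t\le r$. Thus, with $K=e^{(a+1)r}$,

$$
g_N(y)\le K\,\pi(x)\,e^{-\sqrt N|\phi(x)|}\qquad\text{for all }x\in\mathcal X. \tag{A.5}
$$

Choose a ball $U\subset\mathcal X$ centred at $x_*$ on which $\pi$ is bounded and $|\phi(x)|\ge|x-x_*|/2$. For $x\in U$, (A.5) bounds $g_N(y)$ by a constant times $e^{-|y|/2}$. This part of $\int g_N$ therefore tends to $\int g$, by dominated convergence. Outside $U$ we have $|\phi|\ge\varepsilon$ for some $\varepsilon>0$, because $\phi$ is one-to-one and $\phi(U)$ is a neighbourhood of $0$. By (A.5), the remaining part of $\int g_N$ is at most $KN^{q/2}e^{-\varepsilon\sqrt N}\to0$. This proves (A.4).

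*Step 3: Averaging over the data.* We restore the index $i$. By (2) and (A.1), $P_i(x)$ is proportional to the pooled prior times $\exp[\phi_i(x)\cdot S_{iN}-m_{iN}R_i(\phi_i(x))]$, where

$$
S_{iN}=\sum_{k=1}^N\bar M_{ik}\psi(D_k;x_{i\infty}),\qquad m_{iN}=\sum_{k=1}^N\bar M_{ik}.
$$

Fix a nonrandom data set as in (C3). The empty one will do if the pooled prior is integrable. Let $\pi_i$ be its posterior density, which is positive and continuous, and let $s_i$ and $m_i$ be its values of the two sums. Put

$$
Z_{iN}=\frac{S_{iN}-s_i}{\sqrt N},\qquad \nu_{iN}=\frac{m_{iN}-m_i}{N}.
$$

Given the data, $Y_{iN}=\sqrt N(X_{iN}-x_{i\infty})$ then has exactly the density $g_N/\int g_N$ of Step 2, with $(\pi,z_N,\nu_N)=(\pi_i,Z_{iN},\nu_{iN})$, whenever the posteriors can be normalized. Denote this ratio by $p_{iN}(y\mid Z_{iN},\nu_{iN})$, and read it as $0$ if $\int g_N=\infty$. Let $\boldsymbol Y_N=(Y_{1N},\dots,Y_{nN})$. By conditional independence of the guesses, every Borel set $F\subset\mathbb R^{nq}$ satisfies

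$$
\Pr(\boldsymbol Y_N\in F)\ge\int_Fp_N,\qquad\text{where}\quad
p_N(\boldsymbol y)=E\prod_{i=1}^np_{iN}(y_i\mid Z_{iN},\nu_{iN}). \tag{A.6}
$$

The vector $(S_{1N},\dots,S_{nN})$ is a sum of $N$ independent and identically distributed terms. By (3) and (4) they have mean zero and covariance matrix $\bar J(\boldsymbol x_\infty)$. The central limit theorem and the law of large numbers give

$$
(Z_{iN},\nu_{iN})_{i=1}^n\xrightarrow{\mathcal L}(Z_i,\bar v_i)_{i=1}^n,\qquad
\boldsymbol Z=(Z_1,\dots,Z_n)\sim N(0,\bar J(\boldsymbol x_\infty)).
$$

The function $p_N$ depends only on the law of the left-hand side. By Skorokhod's representation, we may therefore compute it from versions that converge almost surely. Then (A.4) and Fatou's lemma yield

$$
\liminf_{N\to\infty}p_N(\boldsymbol y)\ \ge\ E\prod_{i=1}^n\gamma_i(y_i-Z_iH_i^{-1})=:p(\boldsymbol y). \tag{A.7}
$$

Let $\boldsymbol H=\mathrm{Diag}(H_1,\dots,H_n)=-\bar\mu'(\boldsymbol x_\infty)$. By its definition, $p$ is the density of the convolution of $N(0,\boldsymbol H^{-1})$ with the law of $\boldsymbol Z\boldsymbol H^{-1}$. It is thus the centred normal density with covariance matrix

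$$
\boldsymbol H^{-1}\bar J(\boldsymbol x_\infty)\boldsymbol H^{-1}+\boldsymbol H^{-1}=V.
$$

Finally, $0\le(p-p_N)_+\le p$, and $(p-p_N)_+\to0$ pointwise by (A.7). From (A.6) and dominated convergence,

$$
\sup_F\Big[\int_Fp-\Pr(\boldsymbol Y_N\in F)\Big]\le\int(p-p_N)_+\to0 .
$$

Replacing $F$ by its complement changes the sign of the bracket. The supremum is therefore the total variation distance between the law of $\boldsymbol Y_N$ and $N(0,V)$. □

**Proof of Proposition 1.** Fix an agent and use $x_*$, $H$ and $x=x_*+y/\sqrt N$ as above. Let $\pi$ be the normalized pooled prior, and put $Z_N=S_N/\sqrt N$,

$$
H_N(x)=-\frac1N\sum_{k=1}^N\bar M_k\psi'(D_k;x),\qquad
g_N(y)=\pi(x)\prod_{k=1}^N\Big[\frac{f(D_k;x)}{f(D_k;x_*)}\Big]^{\bar M_k}.
$$

Averages of independent and identically distributed continuous functions on a compact set, with an integrable envelope, converge uniformly almost surely to their continuous mean [5, Theorem 16(a)]. By (ii), $H_N\to-\bar\mu'$ in this sense on $U$. Shrink $U$ so that all eigenvalues of $-\bar\mu'$ exceed some $2b>0$ on $U$. For $x\in U$, Taylor's formula gives

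$$
g_N(y)=\pi(x)\exp\Big[y\cdot Z_N-\int_0^1(1-t)\,yH_N(x_*+ty/\sqrt N)y^\top dt\Big]. \tag{A.8}
$$

Let $\tau_N\in[0,\infty]$ be the integral of $g_N$ over those $y$ for which $x\in\mathcal X\setminus U$. By (iii), almost surely there is a $c>0$ with $\tau_N\le N^{q/2}e^{-cN}$ for large $N$.

The triples $(Z_N,H_N,\tau_N)$ of all agents thus converge jointly in law to the triples $(Z,-\bar\mu',0)$, with the uniform norm on the middle component. For fixed $y$ and large $N$, the posterior density $g_N(y)/\int g_N$ is a function of the agent's triple. So we may again pass to versions that converge almost surely.

For these versions, (A.8) tends pointwise to $\pi(x_*)\exp(y\cdot Z-\frac12yHy^\top)$. For large $N$ it is bounded by $(\max_U\pi)\,e^{a|y|-b|y|^2}$, where $a=\sup_N|Z_N|<\infty$. Dominated convergence and $\tau_N\to0$ give (A.4) almost surely, with $z=Z$. Define $p_N$ as in (A.6), as the expected product of the agents' posterior densities. The argument from (A.7) onwards then applies unchanged. □
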